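# SHORT PROOFS OF APPROXIMABILITY FOR THREE GENERALIZED KNAPSACK PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandra, Hirschberg and Wong showed that, for every fixed $\varepsilon>0$, a solution worth at least $1-\varepsilon$ times the optimum can be found in polynomial time for the integer multiple-choice knapsack problem, the binary multiple-choice knapsack problem, and the integer knapsack problem with a fixed number of constraints. We give a short proof of this theorem. One exhaustive search handles both integer problems, with no residual problem, linear program or dynamic program to solve. For the binary problem, one inequality replaces the original chain of reductions. The original time and space bounds for fixed $\varepsilon$ are retained, with a preliminary sort in the binary problem which the original algorithm also needs.

## 1. Introduction

Suppose that we are given a capacity $b$ and $n$ classes of $k$ items, each item having a weight and a profit. We are to choose at most one item from each class so that the total weight is at most $b$ and the total profit is as large as possible. This is the *binary multiple-choice* knapsack problem. If a chosen item may be taken any number of times, we have the *integer multiple-choice* problem. In the *integer multi-dimensional* problem there are $n$ items, each available any number of times, no classes, and a fixed number $k$ of weight constraints. All data are non-negative rationals.

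Let $C_0$ be the optimal value, and fix $\varepsilon$ with $0<\varepsilon<1$. Chandra, Hirschberg and Wong [3] proved that each problem has an algorithm whose value $C$ satisfies $C/C_0>1-\varepsilon$ whenever $C_0\ne0,\infty$, within the following bounds.

| Problem | Time | Space |
|---|---|---|
| integer multiple-choice | $O((nk)^{\lfloor1/\varepsilon\rfloor+1})$ | $O(n)$ |
| integer multi-dimensional | $O(n^{\lceil k/\varepsilon\rceil})$ | $O(n)$ |
| binary multiple-choice | $O((nk)^{\lceil1/\varepsilon\rceil-1}\log n)$ | $O(nk)$ |

They treat the three problems separately. Each time, in the manner of Sahni [15], they guess part of a solution, form a residual problem, and apply to it a heuristic which needs its own analysis. The short proofs now in use keep this plan, and their heuristic solves and rounds a linear program [2, 9, 13, 14]. The linear program can be exchanged for a dynamic program together with an argument that creates slack in the constraints [1, 6, 11]. This route leads in [1] to a faster algorithm for the binary multi-dimensional problem.

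We show in Section 2 that the integer problems need neither a residual problem nor a heuristic. It suffices to try the solutions with a constant number of different items, taking the multiplicity of each from a list of constant length. The proof redistributes an optimal solution among the items which it already uses. The multiple-choice restriction is therefore preserved automatically, and one argument serves for both problems.

The key statement, Lemma 2.1, bounds the cost of limiting the number of different items. This cost has been studied for one constraint in [5, 10], and for several constraints and a single item in [4]. Our proof combines Carathéodory's elimination argument with the ordering by profit and rounding down of [3, Section 4]. As in the slack lemma of [1], the fractional solution occurs only in the analysis.

For the binary problem (Section 3) the algorithm is essentially that of [3], and only the proof is simplified. Everett's multiplier inequality [8], familiar from work on the linear relaxation [7, 16], takes the place of three auxiliary problems and three lemmas. If polynomial time is all that is wanted for this problem, dynamic programming on rounded profits [12] is comparably short, but in its plain form it does not meet the bounds above for every $\varepsilon$. Like the algorithm of [3], ours puts each class in order of weight. This costs $O(nk\log k)$ once, which is within the time bound when $\varepsilon<\frac12$. A closing remark removes the sort, for every $\varepsilon$, by a result of Dyer.

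Time counts arithmetic operations, including comparisons and integer parts, and space counts the numbers stored besides the input. All numbers that occur have polynomial length. The implied constants depend on $\varepsilon$ and on the number of constraints. In Section 2 they are larger than those of [3], and we make no attempt to reduce them.

## 2. The integer multiple-choice and multi-dimensional knapsack problems

Both problems are cases of the following one. There are $N$ items, partitioned into classes, and a fixed number $d$ of constraints. Item $i$ has profit $c_i\geqslant0$ and weight vector $a_i=(a_{i1},\dots,a_{id})\geqslant0$, and the capacity is $b=(b_1,\dots,b_d)\geqslant0$. Find non-negative integers $x_1,\dots,x_N$ such that

(i) $\sum_i x_ia_i\leqslant b$,

(ii) each class has at most one item $i$ with $x_i>0$,

(iii) $c\cdot x=\sum_i c_ix_i$ is maximized.

The multiple-choice problem has $d=1$ and $N=nk$. The multi-dimensional problem has $d=k$, $N=n$, and one item in each class. We assume that every $a_i\neq0$, since a weightless item either makes $C_0$ infinite or can be ignored.

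A vector of non-negative integers is *feasible* if it satisfies (i) and (ii). Let $V_m$ be the largest value of a feasible vector with at most $m$ non-zero components.

**Lemma 2.1.** *If $m\geqslant d$, then $C_0\leqslant(1+d/m)V_m$.*

**Proof.** Let $y$ be optimal. Discard the items which $y$ does not use, so that (ii) can no longer be violated, and number the others so that $c_1\geqslant c_2\geqslant\cdots$. We may assume that more than $m$ remain. Among the real vectors $z\geqslant0$ with

$$\sum_i z_ia_i=\sum_i y_ia_i,\qquad c\cdot z\geqslant C_0,\qquad z_i=y_i\ \text{ for } i\leqslant m-d,$$

of which $y$ is one, take one with the fewest non-zero components.

At most $d$ of the $z_i$ with $i>m-d$ are non-zero. Otherwise the corresponding weight vectors satisfy a non-trivial relation $\sum g_ia_i=0$, whose sign we choose so that $c\cdot g\geqslant0$. Some $g_i$ is negative, because the $a_i$ are non-negative and non-zero. Moving $z$ in the direction $g$ until a component first vanishes then contradicts the choice of $z$.

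Hence $\lfloor z\rfloor$ is feasible and has at most $m$ non-zero components. Rounding changes at most $d$ components, all with $i>m-d$, so

$$C_0-V_m\;\leqslant\; c\cdot z-c\cdot\lfloor z\rfloor\;\leqslant\; c_{m-d+1}+\dots+c_m\;\leqslant\;\frac dm\,(c_1+\dots+c_m)\;\leqslant\;\frac dm\,V_m .$$

The last step holds because one copy of each of the first $m$ items is a part of $y$, and so is feasible. □

**Algorithm I$_\varepsilon$.** Let $m=\lceil d/\varepsilon\rceil$. Let $u_i=\min\{\lfloor b_j/a_{ij}\rfloor : a_{ij}>0\}$ be the number of copies of item $i$ that fit by themselves, and let $s_i=\lceil u_i/m^3\rceil$. Try every vector $x$ with at most $m$ non-zero components and with

$$x_i\in\{0,\,s_i,\,2s_i,\,\dots,\,m^3s_i\}\quad\text{for all } i .$$

Return the best feasible one, and let $C$ be its value.

**Theorem 2.2.** *Let $d$ and $0<\varepsilon<1$ be fixed.*

(i) *Algorithm I$_\varepsilon$ runs in time $O(N^{\lceil d/\varepsilon\rceil})$ and space $O(1)$, vectors being stored as lists of their non-zero components.*

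(ii) *Its value satisfies $C/C_0>1-\varepsilon$ whenever $C_0\neq0,\infty$.*

**Proof.** (i) There are at most $N^m(m^3+1)^m$ vectors to try. Each is generated and tested in constant time and space, the $s_i$ being computed when needed.

(ii) Take a vector attaining $V_m$, which is positive by Lemma 2.1. Round each non-zero component $x_i\leqslant u_i$ down to a multiple of $s_i$. The result is feasible and is among the vectors tried. At most $s_i-1<u_i/m^3$ copies of item $i$ are lost, and $c_iu_i\leqslant V_m$. Thus each of at most $m$ components loses less than $V_m/m^3$ in value. By Lemma 2.1,

$$C>\Bigl(1-\frac1{m^2}\Bigr)V_m\geqslant\frac{1-\varepsilon^2}{1+\varepsilon}\,C_0=(1-\varepsilon)C_0 .\qquad\square$$

The time is thus $O((nk)^{\lceil1/\varepsilon\rceil})$ for the multiple-choice problem and $O(n^{\lceil k/\varepsilon\rceil})$ for the multi-dimensional problem. This proves the first two rows of the table.

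## 3. The binary multiple-choice knapsack problem

A *selection* is a set $S$ with at most one item from each class. Write $a(S)$ for its weight and $c(S)$ for its profit. The problem is to maximize $c(S)$ over the *feasible* selections, those with $a(S)\leqslant b$. In the time bounds we take $n\geqslant2$.

**Lemma 3.1.** *Suppose that each class is sorted by weight and that no item has profit above $p$. In time $O(nk\log n)$ and space $O(nk)$ one can find a feasible selection $S$ which is optimal or satisfies $c(S)>C_0-p$.*

**Proof.** Add to each class a null item, of weight and profit $0$, which stands for choosing nothing. Given a price $\lambda>0$, let each class choose an item $e$ maximizing $c(e)-\lambda a(e)$. For large $\lambda$ all the choices have weight $0$. As $\lambda$ decreases, the choice of a class follows the upper envelope of at most $k+1$ lines. It changes at most $k$ times and ends at an item of largest profit.

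Carry out these changes one at a time in order of decreasing $\lambda$, breaking ties arbitrarily. At the price of a change the old and new items are equally good, so the selection obtained maximizes $c-\lambda a$ over all selections at that price.

If the weight never exceeds $b$, the final selection is optimal. Otherwise let $S\to S'$ be the first change which takes it above $b$, and let $\lambda$ be its price. For an optimal selection $Y$,

$$c(S')-c(Y)\geqslant\lambda\bigl(a(S')-a(Y)\bigr)>0 .$$

Since $S'$ has only one new item, $c(S)\geqslant c(S')-p>C_0-p$.

The lines of a class are given in order of slope, so the usual scan with a stack finds their envelope in time $O(k)$. Merging the $n$ lists of changes takes time $O(nk\log n)$ and space $O(nk)$. □

**Algorithm B$_\varepsilon$.** Sort each class by weight, and let $h=\lceil1/\varepsilon\rceil-2$. For each feasible selection $G$ of at most $h$ items, form a problem $P(G)$ with capacity $b-a(G)$ by deleting the classes which meet $G$, the items heavier than $b-a(G)$, and the items more profitable than some member of $G$. Try $G\cup S$, where $S$ is given by Lemma 3.1 for $P(G)$. If $P(G)$ has any items, try also $G\cup\{e\}$, where $e$ is a most profitable one. Return the best selection tried, and let $C$ be its value.

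**Theorem 3.2.** *Let $0<\varepsilon<1$ be fixed.*

(i) *Algorithm B$_\varepsilon$ uses space $O(nk)$ and, after the initial sort, time $O((nk)^{\lceil1/\varepsilon\rceil-1}\log n)$. For $\varepsilon<\frac12$ this bound covers the sort as well.*

(ii) *Its value satisfies $C/C_0>1-\varepsilon$ whenever $C_0\neq0$.*

**Proof.** (i) There are $O((nk)^h)$ selections $G$. They are treated in turn, each in time $O(nk\log n)$ and space $O(nk)$. The sort takes time $O(nk\log k)$, which is absorbed when $h\geqslant1$.

(ii) Let $Y$ be optimal. If $|Y|\leqslant h$, the choice $G=Y$ gives $C=C_0$. Otherwise let $G$ consist of $h$ most profitable items of $Y$. Then $Y\setminus G$ is non-empty and feasible for $P(G)$. By Lemma 3.1 with $p=c(e)$, the candidate $G\cup S$ shows that $C=C_0$ or $C>C_0-c(e)$. The candidate $G\cup\{e\}$ shows that $C\geqslant(h+1)c(e)$. In either case $C_0<C+C/(h+1)$, that is,

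$$\frac C{C_0}>1-\frac1{h+2}\geqslant1-\varepsilon .\qquad\square$$

**Remark.** The sort can exceed the time bound only if $\varepsilon\geqslant\frac12$ and $k$ is not polynomially bounded in $n$, and even then it can be avoided. Dyer [7] finds an optimal basic solution of the linear relaxation in time $O(nk)$ from unsorted data. With null items included, such a solution splits at most one class, between two items. Giving that class the lighter of the two yields a selection with the property stated in Lemma 3.1.
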